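\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Ii}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Attainable Tail and Extremal Indices of Sums and Maxima\\ with an Arbitrarily Dependent Number of Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PageRank of a node and its Max-linear analogue can be modelled as a weighted sum and a weighted maximum of a random number of follower ranks and a preference term. We take independent stationary sequences of ranks with a common regularly varying marginal, independent regularly varying preferences, and bounded regularly varying weights. The regularly varying in-degree may depend on the ranks and preferences in any jointly stationary way. It has been asserted that the sum and the maximum then share their tail and extremal indices. This fails in general, and we find the constraints that do hold when the indices exist. The tail index of the maximum lies in an explicit interval and determines that of the sum. If the maximum is regularly varying with index $\kappa^*$ below a critical value, the odds $\theta/(1-\theta)$ of the two extremal indices differ at most by a factor $r^{\kappa^*}$, with an explicit integer $r$. For rapidly mixing ranks, all indices allowed by our constraints are attained, apart from at most one boundary value of $\kappa^*$. For sufficiently fast decaying weights, positive in-degrees and preferences no heavier than the ranks, we give the exact range of the extremal index of the maximum in terms of those of the rank sequences.
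\end{abstract}

\section{Introduction}
Two numbers summarize the behaviour of the most influential nodes of a network. The tail index tells how rare they are, and the extremal index tells how strongly they cluster in a sequence of observed nodes. In the stochastic model of PageRank \cite{JO,VL}, the rank of a node is a weighted sum of the ranks of its followers plus a preference term. The Max-linear model \cite{GK} uses the maximum instead. Following Markovich \cite{M17}, we study one step of these recursions,
\begin{equation}\label{model}
S_n=Q_n+\sum_{j=1}^{N_n}z_jY_n^{(j)},\qquad S_n^*=Q_n\vee\bigvee_{j=1}^{N_n}z_jY_n^{(j)}.
\end{equation}
Here $N_n$ is the in-degree of node $n$, $Y_n^{(j)}$ is the contribution of its $j$th follower, and $Q_n$ is the preference. Their tail indices are $\alpha$, $k$ and $\beta$. For PageRank, every weight $z_j$ equals the damping factor $c$. We write $\kappa,\theta$ for the tail and extremal indices of $\{S_n\}$, and $\kappa^*,\theta^*$ for those of $\{S_n^*\}$.

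The main result of \cite{M17}, Theorem 4 there, allows $N_n$ to depend arbitrarily on the other variables. It asserts that $\kappa=\kappa^*=\min(k,\alpha,\beta)$ and $\theta=\theta^*$, and it gives a formula for $\theta$. In this generality the assertion is not correct. We keep the arbitrary dependence and determine which indices can occur.

For $z_j=c$ and $N_n\ge1$, under the assumptions of Section \ref{S3} and provided the indices exist, the answer is as follows. The tail indices satisfy
\[
\min\Big(\beta,\frac{k\alpha}{\alpha+1}\Big)\le\kappa^*\le\min(\beta,k,k\alpha),\qquad \kappa=\min(\kappa^*,\alpha).
\]
Suppose that $S_n^*$ is regularly varying with $\kappa^*<\min(\alpha,k\alpha)$. Then either $\theta=\theta^*\in\{0,1\}$, or
\[
r^{-\kappa^*}\le\frac{\theta/(1-\theta)}{\theta^*/(1-\theta^*)}\le r^{\kappa^*},
\qquad r=\max\Big(1,\Big\lfloor\frac{\alpha\kappa^*}{k\alpha-\kappa^*}\Big\rfloor\Big).
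\]
Also, $\theta^*=1$ if $\beta<k\alpha/(\alpha+1)$. Apart from at most one boundary value of $\kappa^*$, there are no other constraints. For any rapidly mixing rank sequences, including i.i.d. ones, all remaining values are produced by an in-degree sequence with the prescribed marginal law. In particular, for $k\le\beta$ the coincidence asserted in \cite{M17} holds for every regularly varying $S_n^*$ when $\alpha>\max(k,2)$, and it can fail when $\alpha<\max(k,2)$.

Section \ref{S2} reviews earlier results. Section \ref{S3} contains the assumptions and the auxiliary lemmas. In Section \ref{S4} we prove the constraints for general weights (Theorem \ref{Tnec}) and their sharpness (Theorem \ref{Tsuf}). For summable weights we also replace the formula of \cite{M17} by an exact interval (Theorem \ref{Tsum}). Section \ref{S5} returns to networks.

\section{Related Work}\label{S2}
We say that a random variable (r.v.) $T\ge0$ has tail index $\kappa$ if $P\{T>x\}=x^{-\kappa+o(1)}$ as $x\to\infty$. This holds if $T$ is regularly varying with index $\kappa$, that is, if $x^\kappa P\{T>x\}$ is slowly varying. Karamata's theorem and Potter's bounds \cite{BGT} are used freely.

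\begin{definition}[\cite{LLR}]
A stationary sequence $\{T_n\}$ has extremal index $\theta\in[0,1]$ if for every $\tau>0$ there are levels $u_n$ with
\begin{equation}\label{EI}
nP\{T_1>u_n\}\to\tau,\qquad P\{\max_{1\le t\le n}T_t\le u_n\}\to e^{-\theta\tau}.
\end{equation}
\end{definition}
By the union bound, the second limit then holds for all levels satisfying the first one, also along subsequences. For a fixed number of terms the following is known.

\begin{theorem}[Goldaeva \cite{Gold}]\label{TG}
Let $\{Y_n^{(j)}\}$, $j=1,\dots,l$, be independent nonnegative stationary sequences with extremal indices $\theta_j$ and $P\{Y_n^{(j)}>x\}\sim c^{(j)}x^{-k}$. For positive weights, $\sum_jz_jY_n^{(j)}$ and $\max_jz_jY_n^{(j)}$ have tail index $k$ and extremal index
\begin{equation}\label{gold}
\sum\nolimits_jc^{(j)}z_j^k\theta_j\Big/\sum\nolimits_jc^{(j)}z_j^k .
\end{equation}
\end{theorem}

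Theorem 4 of \cite{M17} gives the common extremal index of (\ref{model}) as (\ref{gold}), summed over all $j\ge1$, if $k<\beta$, and as $(1-c)^\beta$ if $k\ge\beta$. The need for a correction is seen already when all variables are independent. Then both extremal indices equal one, and for $1<\alpha<k<\beta$ the maximum has tail index $k$ rather than $\alpha$. We use no result of \cite{M17}.

Markovich and Rodionov \cite{MR} proved that the indices of the sum and the maximum coincide if one rank sequence has a strictly smaller tail index than the others and $N_n$ is light enough. Markovich \cite{M25} treated a bounded number of dominating sequences and relaxed the condition on $N_n$. These papers permit dependence between the rank sequences, which we do not. They do not cover the setting of \cite{M17}, where infinitely many sequences have the same tail index.

Tail asymptotics of a single random sum are known when the number of terms is independent of the terms, or does not depend on their future; see Denisov, Foss and Korshunov \cite{DFK} and Olvera-Cravioto \cite{OC}. Under independence these works contain the asymptotics in Theorem \ref{Tnec}(iii) below.

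For arbitrary dependence, the closest result is due to Holroyd, Peres and Steif \cite{HPS}. For $1<k\le2$, a random sum of i.i.d. nonnegative terms has a finite mean if the terms have a finite $k$th moment and their number has a finite moment of order $1/(k-1)$, and these conditions are sharp. Their threshold is the case $k\alpha/(\alpha+1)=1$ of our lower endpoint for $\kappa^*$. We have not found the joint range of the four indices, or the bounds on the extremal indices, in the literature.

\section{Sequences of Non-Random Length and Auxiliary Results}\label{S3}
We view $\{Y_n^{(j)},Q_n\}$ as an array with rows $n\in\mathbb Z$ and columns $j\ge1$. The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] The columns $\{Y_n^{(j)}\}_n$ are mutually independent, stationary and nonnegative. They have a common marginal law $F$, regularly varying with index $k>0$.
\item[(A2)] The $Q_n\ge0$ are i.i.d., independent of the columns, and regularly varying with index $\beta>0$.
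\item[(A3)] The weights $z_j>0$ are bounded and form a regularly varying sequence with index $-d\le0$. We also allow weights that decay faster than every power, and then put $d=\infty$.
\item[(A4)] $G$ is a law on $\{0,1,\dots\}$, regularly varying with index $\alpha>0$. Its smallest atom is $n_0$.
\end{itemize}
A sequence $\{N_n\}$, possibly defined on an extension of the probability space, is \emph{admissible} if it has marginal law $G$ and is jointly stationary with the array.

We omit the index of a generic row and put $X_j=z_jY^{(j)}$. The tails of $F$ and $G$ are $\bar F$ and $\bar G$. We write $S(m)$ and $S^*(m)$ for (\ref{model}) with $m$ in place of $N$. With $1/0=\infty$, let
\[
w=(1-dk)_+,\quad \alpha'=\frac{\alpha}{(1-d)_+},\quad
\kappa_r=\frac{rk\alpha}{\alpha+rw},\quad \kappa_\infty=\frac{k\alpha}{w},\quad
\gamma=\min(\alpha',\kappa_\infty).
\]
The numbers $\kappa_r$ increase strictly to $\kappa_\infty$, and $\kappa_1\le k$. Moreover,
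\begin{equation}\label{facts}
\kappa_r=r(k-w\kappa_r/\alpha),\qquad\qquad \alpha'<\kappa_\infty\iff k>1\text{ and }d<1 .
\end{equation}
If $k>1$ and $d<1$, put $Z(m)=\sum_{j\le m}EX_j$. This function is strictly increasing and regularly varying with index $1-d$. Hence $Z(N)$ is regularly varying with index $\alpha'$.

The first lemma collects standard truncation estimates of Fuk--Nagaev type, cf.\ \cite{Nag}.

\begin{lemma}\label{Lfix}
Let $\chi>0$ and let $m=x^{\chi+o(1)}$ be an integer, $x\to\infty$.
\begin{itemize}
\item[(a)] For fixed $\delta>0$, $\sum_{j\le m}P\{X_j>\delta x\}=x^{\chi w-k+o(1)}$. The same holds if $j$ is restricted to a residue class.
\item[(b)] If $\chi\alpha<\gamma$, then $S(m)/x\to0$ in probability, and for all $\varepsilon,p>0$ there is $\delta\in(0,\varepsilon)$ with
\[
P\Big\{\sum_{j\le m}X_j\Ii\{X_j\le\delta x\}>\varepsilon x\Big\}=O(x^{-p}).
\]
\item[(c)] If $k>1$ and $d<1$, then for all $\varepsilon,p>0$ there is $\delta\in(0,\varepsilon)$ with
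\[
P\Big\{\Big|\sum_{j\le m}\min(X_j,\delta Z(m))-Z(m)\Big|>\varepsilon Z(m)\Big\}=O(x^{-p}).
\]
\end{itemize}
\end{lemma}
\begin{proof}
By (A3), $\sum_{j\le m}z_j^q=m^{(1-dq)_++o(1)}$ for every $q>0$, also within a residue class. For small $\eta>0$ and large $x$, uniformly in $j$,
\[
(z_j/x)^{k+\eta}\le P\{X_j>\delta x\}\le(z_j/x)^{k-\eta}.
\]
Summing and letting $\eta\to0$ gives (a).

Bennett's inequality \cite{Ben} implies that independent r.v.s $\xi_j\in[0,1]$ with $\sum E\xi_j^2\le\sigma$ satisfy
\begin{equation}\label{ben}
P\Big\{\Big|\sum(\xi_j-E\xi_j)\Big|>t\Big\}\le2(e\sigma/t)^t,\qquad t>0.
\end{equation}
In (b) we have $\chi w<k$ and $\chi(1-d)_+<1$. Take $q=1$ if $k>1$, and $q$ slightly below $k$ otherwise. Then $\chi(1-dq)_+<q$, so $\sum_{j\le m}E(X_j/x)^q=O(x^{-\eta})$ for some $\eta>0$. As $q\le1$, this gives $S(m)/x\to0$ in probability. The r.v.s $\xi_j=X_j\Ii\{X_j\le\delta x\}/(\delta x)$ satisfy $\sum E\xi_j^2\le\sum E\xi_j=O(x^{-\eta})$. Apply (\ref{ben}) with $t=\varepsilon/(2\delta)$ and $\delta$ small.

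In (c) take $1<q<\min(k,2)$ and $\xi_j=\min(X_j/(\delta Z(m)),1)$. Since the weights are bounded,
\[
\sigma:=\sum_{j\le m}E\big(X_j/(\delta Z(m))\big)^q=O(Z(m)^{1-q}).
\]
We have $\sum E\xi_j^2\le\sigma$ and $0\le1/\delta-\sum E\xi_j\le\sigma$. Apply (\ref{ben}) in the same way.
\end{proof}

Let $N$ have law $G$ and depend on the row in any way, and let $p<\gamma$. Use (b) with $p<\chi\alpha<\gamma$ and $\varepsilon=1/2$, and note that $P\{N>m\}=O(x^{-p})$. This gives $\delta>0$ such that
\begin{equation}\label{small}
P\{S(N)>x,\ S^*(N)\le\delta x\}=O(x^{-p}).
\end{equation}

For jointly stationary sequences with unbounded marginals we write $T\simeq U$ if
\[
P\big(\{T>x\}\,\triangle\,\{U>x\}\big)=o(P\{U>x\}).
\]
Such sequences have equivalent tails. By the union bound, if one has an extremal index, then the other has the same. The next lemma compares extremal indices when only inequalities are available. It needs no mixing condition.

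\begin{lemma}\label{Lcomp}
Let $\{(L_n,T_n,U_n)\}$ be stationary, and let its components have extremal indices $\theta_L,\theta_T,\theta_U$. Let $H$ be a regularly varying function with negative index. Suppose that $L\le T$ and, for some $c_L,c_U>0$,
\[
P\{L>x\}\sim c_LH(x),\qquad P\{U>x\}\sim c_UH(x),\qquad P\{T>x\ge U\}=o(H(x)).
\]
Then
\[
c_L(1-\theta_L)\theta_T\le c_U\theta_U(1-\theta_T),\qquad
c_L\theta_L(1-\theta_T)\le c_U(1-\theta_U)\theta_T .
\]
\end{lemma}
\begin{proof}
Fix $\tau>0$ and let $nH(u_n)\to\tau$. Along a subsequence, $nP\{T>u_n\}\to c_T\tau$ with $c_T=c_T(\tau)\in[c_L,c_U]$. For $V\in\{L,T,U\}$ let $C_V$ count the $t\in[1,n]$ with $V_t>u_n$. Then $C_L\le C_T$ and $E(C_T-C_U)_+\to0$. By (\ref{EI}),
\[
E\min(C_V,1)\to1-e^{-\theta_Vc_V\tau},\qquad
E(C_V-1)_+\to c_V\tau-1+e^{-\theta_Vc_V\tau}.
\]
Both functions of $C_V$ are nondecreasing and 1-Lipschitz. So both limits are nondecreasing as $V$ runs through $L,T,U$. Divide by $\tau$, and let $\tau\to0$ along a sequence on which $c_T(\tau)\to\tilde c$. We get
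\[
c_L\theta_L\le\tilde c\,\theta_T\le c_U\theta_U,\qquad
c_L(1-\theta_L)\le\tilde c\,(1-\theta_T)\le c_U(1-\theta_U).
\]
Thus $\tilde c\,\theta_T(1-\theta_T)$ lies between the two sides of each asserted inequality.
\end{proof}

The last lemma lets us prescribe the in-degree on some rows and still obtain exactly the law $G$. Its part (a) is a standard example.

\begin{lemma}\label{Lfill}
Let $\vartheta\in[0,1]$.
\begin{itemize}
\item[(a)] Every regularly varying law $\Pi$ on $[0,\infty)$ with positive index is the marginal of a stationary mixing sequence with extremal index $\vartheta$.
\item[(b)] Let $N_t$ be assigned on a random set of rows, so that the array and the assignment are jointly stationary and ergodic. Put $\nu\{l\}=P\{\text{row $0$ is assigned},\,N_0=l\}$. Suppose that $\nu\le G/2$ and $\nu(x,\infty)=o(\bar G(x))$. Then the assignment extends to an admissible sequence with extremal index $\vartheta$. On an unassigned row, the conditional law of $N_t$ given the array and the assignment is at most $2G$.
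\end{itemize}
\end{lemma}
\begin{proof}
(a) Put $\psi\equiv\vartheta$ if $\vartheta>0$, and $\psi(y)=1/(2+y)$ if $\vartheta=0$. Consider the Markov chain that stays at $y$ with probability $1-\psi(y)$ and otherwise draws a new value from the law proportional to $\psi\,d\Pi$. It has stationary law $\Pi$. It regenerates aperiodically with finite mean cycle length, so it is mixing. If $\vartheta>0$, the maximum of $n$ terms is at most $u$ with probability $\Pi[0,u](1-\vartheta\Pi(u,\infty))^{n-1}$. If $\vartheta=0$, it exceeds $u$ with probability at most $\Pi(u,\infty)(1+n\psi(u))$. In both cases (\ref{EI}) follows.

(b) Let $q=1-\nu[0,\infty)\ge1/2$ and $\Pi=(G-\nu)/q$. Then $\Pi\le2G$ and $q\Pi(x,\infty)\sim\bar G(x)$. Take an independent two-sided chain from (a), and give its successive values to the successive unassigned rows. The result has marginal law $G$. It is jointly stationary with the array, because the chain is stationary and independent of the rest.

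Let $n\bar G(u_n)\to\tau$. The assigned rows in $[1,n]$ contain an exceedance of $u_n$ with probability $o(1)$. By ergodicity there are $(q+o(1))n$ unassigned rows, and $qn\Pi(u_n,\infty)\to\tau$. Hence $P\{\max_{1\le t\le n}N_t\le u_n\}\to e^{-\vartheta\tau}$.
\end{proof}

\section{Tail and Extremal Indices of PageRank and the Max-Linear Processes}\label{S4}
Put
\[
\bar\kappa=\min(\beta,\kappa_\infty,k)\ \text{ if }n_0\ge1,\qquad
\bar\kappa=\min(\beta,\kappa_\infty)\ \text{ if }n_0=0 .
\]
We begin with the constraints that hold for every dependence structure.

\begin{theorem}\label{Tnec}
Let $\{N_n\}$ be admissible, and let $S^*$ have a tail index $\kappa^*$.
\begin{itemize}
\item[(i)] The sum $S$ has tail index $\kappa=\min(\kappa^*,\alpha')$, and
\begin{equation}\label{range}
\min(\beta,\kappa_1)\le\kappa^*\le\bar\kappa .
\end{equation}
\item[(ii)] If $\beta<\kappa_1$, then $S^*\simeq Q$, and so $\theta^*=1$.
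\item[(iii)] Suppose that $k>1$, $d<1$ and $P\{S^*>x\}=o(P\{Z(N)>x\})$; all this holds if $\kappa^*>\alpha'$. Then $S\simeq Z(N)$. So $\{S_n\}$ and $\{N_n\}$ have the same extremal index if either has one.
\item[(iv)] Suppose that $\kappa^*<\gamma$ and $S^*$ is regularly varying. Let $r$ be the least positive integer with $\kappa^*<\kappa_{r+1}$. If $r=1$, then $S\simeq S^*$. For any $r$, if $\theta$ and $\theta^*$ exist, then
\begin{equation}\label{odds}
\theta(1-\theta^*)\le r^{\kappa^*}\theta^*(1-\theta),\qquad
\theta^*(1-\theta)\le r^{\kappa^*}\theta(1-\theta^*).
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
Let $m=\lceil x^\chi\rceil$. For $\chi=\kappa_1/\alpha$, Lemma \ref{Lfix}(a) and (\ref{facts}) give
\[
P\{\max_{j\le N}X_j>x\}\le\bar G(m)+\sum_{j\le m}P\{X_j>x\}=x^{-\kappa_1+o(1)}.
\]
This proves (ii) and the lower bound in (\ref{range}). For the upper bound, note that $S^*\ge Q$, and that $S^*\ge X_1$ if $n_0\ge1$. If $w>0$, then for every $\chi>k/w$,
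\[
P\{S^*>x\}\ge\bar G(m)-P\{\max_{j\le m}X_j\le x\}\ge\bar G(m)-\exp(-x^{\chi w-k+o(1)})=x^{-\chi\alpha+o(1)}.
\]
Hence $\kappa^*\le\kappa_\infty$, and (\ref{range}) follows.

We turn to (iii). If $\kappa^*>\alpha'$, its conditions hold by (\ref{range}) and (\ref{facts}). Fix $\varepsilon\in(0,1)$ and $p>\alpha'$. Let $m_-$ be the largest integer with $Z(m_-)\le(1-\varepsilon)x$, and $m_+$ the smallest with $Z(m_+)>(1+\varepsilon)x$. Apply Lemma \ref{Lfix}(c) to $m_\pm$ with $\varepsilon/2$. Outside an event of probability $O(x^{-p})$,
\begin{align*}
N\ge m_+&\ \Longrightarrow\ S\ge(1-\varepsilon/2)Z(m_+)>x,\\
N\le m_-,\ S^*\le\delta Z(m_-)&\ \Longrightarrow\ S\le(1+\varepsilon/2+\delta)Z(m_-)\le x.
\end{align*}
So the probability of $\{S>x\}\triangle\{Z(N)>x\}$ is at most
\[
P\{(1-\varepsilon)x<Z(N)\le(1+\varepsilon)x\}+P\{S^*>\delta Z(m_-)\}+O(x^{-p}).
\]
Here $Z(m_-)\sim(1-\varepsilon)x$. Divide by $P\{Z(N)>x\}$, let $x\to\infty$ and then $\varepsilon\to0$. This gives $S\simeq Z(N)$. A strictly increasing transformation does not change the extremal index, so (iii) is proved.

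By (\ref{small}), $P\{S>x\}\le x^{-\min(\kappa^*,\gamma)+o(1)}$. By (\ref{range}), $\min(\kappa^*,\gamma)=\min(\kappa^*,\alpha')$. The matching lower bound follows from $S\ge S^*$ if $\kappa^*\le\alpha'$, and from (iii) otherwise. This completes (i).

For (iv), by (\ref{facts}) we can choose $\chi$ slightly above $\kappa^*/\alpha$ so that
\[
\kappa^*<\chi\alpha<\gamma,\qquad (r+1)(k-\chi w)>\kappa^* .
\]
Fix $r'>r$, put $\varepsilon=(1-r/r')/2$, and take $\delta$ from Lemma \ref{Lfix}(b) with $p>\kappa^*$. Consider the following events.
\begin{enumerate}
\item $N>m$. Its probability is $x^{-\chi\alpha+o(1)}$.
\item At least $r+1$ of $X_1,\dots,X_m$ exceed $\delta x$. Its probability is at most $x^{-(r+1)(k-\chi w)+o(1)}$.
\item Both $Q$ and one of $X_1,\dots,X_m$ exceed $\delta x$. Its probability is at most $x^{-\beta-(k-\chi w)+o(1)}$.
\item The event in Lemma \ref{Lfix}(b). Its probability is $O(x^{-p})$.
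\end{enumerate}
Since $\beta\ge\kappa^*$, all four probabilities are $o(P\{S^*>x\})$. Outside these events at most $r$ terms of $S$ exceed $\delta x$, and the others add up to at most $2\varepsilon x$. Thus $S\le rS^*+2\varepsilon x$ there, and
\begin{equation}\label{key}
P\{S>x\ge r'S^*\}=o(P\{S^*>x\})\qquad\text{for every }r'>r .
\end{equation}
Regular variation of $S^*$ has not been used so far. If $r=1$, it bounds $P\{x/r'<S^*\le x\}$, and letting $r'\downarrow1$ gives $S\simeq S^*$. For any $r$, apply Lemma \ref{Lcomp} with $L=S^*$, $T=S$, $U=r'S^*$, $c_L=1$ and $c_U=(r')^{\kappa^*}$. Letting $r'\downarrow r$ gives (\ref{odds}).
\end{proof}

For the converse, the array is given in advance and only the in-degrees are constructed. Let $\mu(h)$ be the supremum over $j$ of the strong mixing coefficients of the columns at lag $h$. We assume that
\begin{equation}\label{mix}
\mu(h)=O(h^{-p})\qquad\text{for every }p>0 .
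\end{equation}
This holds for i.i.d. columns. It also holds for the chains of Lemma \ref{Lfill}(a) with any extremal indices $\theta_j$ bounded away from zero.

\begin{theorem}\label{Tsuf}
Let the array satisfy (\ref{mix}). Let $\kappa^*$ satisfy (\ref{range}), and exclude the boundary case
\begin{equation}\label{exc}
\kappa^*=\bar\kappa\in\{\alpha',\kappa_1,\kappa_2,\dots\}.
\end{equation}
Let $\theta^*,\theta\in[0,1]$ be any numbers such that $\theta^*=1$ if $\beta<\kappa_1$, and (\ref{odds}) holds if $\kappa^*<\gamma$. Then there is an admissible sequence for which $S^*$ and $S$ are regularly varying with indices $\kappa^*$ and $\min(\kappa^*,\alpha')$, and have extremal indices $\theta^*$ and $\theta$.
\end{theorem}

The idea is that many rows contain $r$ large entries far to the right, which a typical in-degree does not reach. We give large in-degrees to rare groups of such rows. These groups become the clusters of exceedances.

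\begin{proof}
If $\beta<\kappa_1$, then $\kappa^*=\bar\kappa=\beta\ne\alpha'$. Take $\{N_n\}$ independent of the array, with extremal index $\theta$. Theorem \ref{Tnec}(ii) applies to $S^*$. For $S$, use part (iii) if $\beta>\alpha'$, and part (iv) with $r=1$ if $\beta<\alpha'$.

From now on $\kappa^*\ge\kappa_1$. There are three cases.
\begin{itemize}
\item[I.] $\kappa^*<\gamma$. Take $r$ from Theorem \ref{Tnec}(iv), so that $\kappa_r\le\kappa^*$.
\item[II.] $\kappa^*\ge\alpha'$. Take $r=1$. As (\ref{exc}) is excluded, $\alpha'<\bar\kappa$, so $k>1$ and $d<1$.
\item[III.] $\kappa^*=\kappa_\infty<\alpha'$.
\end{itemize}
Steps 1--6 treat Cases I and II. Step 7 treats Case III.

\medskip\noindent\emph{Step 1: the shape of a cluster.}
Consider Case I with $0<\theta^*<1$. Then $0<\theta<1$ by (\ref{odds}). Put $\rho^*=1/\theta^*-1$ and $\rho=1/\theta-1$, take an integer $K\ge\max(\rho,\rho^*)$, and set
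\[
a_0=1,\quad a_1=(\rho^*/K)^{1/\kappa^*},\quad
b_0=\max\big(1,(\rho^*/\rho)^{1/\kappa^*}\big),\quad b_1=b_0(\rho/K)^{1/\kappa^*}.
\]
By (\ref{odds}), $a_v\le b_v\le ra_v$ for $v=0,1$. Also $a_1\le a_0$, $b_1\le b_0$, and
\begin{equation}\label{shape}
\frac{a_0^{\kappa^*}}{a_0^{\kappa^*}+Ka_1^{\kappa^*}}=\theta^*,\qquad
\frac{b_0^{\kappa^*}}{b_0^{\kappa^*}+Kb_1^{\kappa^*}}=\theta .
\end{equation}
Put $K_i=K$ for all $i\ge1$. If $\theta^*\in\{0,1\}$, then $\theta=\theta^*$, and we take $a_v=b_v=1$. We then put $K_i=K=0$ if $\theta^*=1$, and $K_i=i$ if $\theta^*=0$. In Case II we use the parameters belonging to the pair $(\theta^*,\theta^*)$.

\medskip\noindent\emph{Step 2: ordinary rows.}
If $n_0\ge1$, call every row \emph{good}. If $n_0=0$, let $y_j$ be the least $y$ with $\bar F(y)\le\varepsilon_0/(j\log^2(j+1))$, and call a row good if $Y^{(j)}\le y_j$ for all $j$. For small $\varepsilon_0$, a row fails to be good with probability at most $G\{0\}/2$. Let $N'$ have law $G$ and be independent of the row. Put
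\[
f^*(x)=P\{Q>x\}+P\{\text{the row is good},\ S^*(N')>x\},
\]
and define $f$ in the same way with $S(N')$. We claim that
\begin{equation}\label{back}
f^*(x)\le x^{-\bar\kappa+o(1)},\qquad f(x)\le x^{-\min(\bar\kappa,\gamma)+o(1)}.
\end{equation}
For $0<q<k$, $0<s\le1$ and large $x$, conditioning on $N'$ gives
\begin{equation}\label{indep}
P\{\max_{j\le N'}X_j>x\}\le x^{-qs}E\Big(\sum_{j\le N'}z_j^q\Big)^s .
\end{equation}
The expectation is finite if $s(1-dq)_+<\alpha$. This allows $qs$ arbitrarily close to $\min(k,\kappa_\infty)$, and proves the first bound when $n_0\ge1$. When $n_0=0$ we have $y_j=j^{1/k+o(1)}$. So in a good row $\max_{j\le m}X_j\le\max_{j\le m}z_jy_j\le m^{w/k+o(1)}$, and the first bound follows from the tail of $N'$. The second bound follows from the first and (\ref{small}).

\medskip\noindent\emph{Step 3: rows with prescribed large entries.}
Let $0<a\le b\le ra$ and $m=\lceil x^{\kappa_r/\alpha}\rceil$. Let $\Gamma_\varepsilon(x;a,b)$ be the event that
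\[
|S^*(l)-ax|\le\varepsilon x\quad\text{and}\quad|S(l)-bx|\le\varepsilon x\qquad\text{for all }m<l\le2m .
\]
In Case II the condition on $S(l)$ is dropped. We show that for fixed $\varepsilon>0$,
\begin{equation}\label{cand}
P(\Gamma_\varepsilon(x;a,b))\ge x^{-\kappa_r-o(1)} .
\end{equation}
Write $b=c_1+\dots+c_s$ with $s\le r$ and $a=c_1\ge\dots\ge c_s>0$. Take $0<\delta<\min(c_s,\varepsilon/(r+1))$. For indices $j_1,\dots,j_s\le m$ with $j_l\equiv l\pmod s$, consider the following event: $c_lx<X_{j_l}\le(c_l+\delta)x$ for each $l$, and the sum (in Case II, the maximum) of $Q$ and the remaining $X_j$, $j\le2m$, is at most $\delta x$.

These events are disjoint and contained in $\Gamma_\varepsilon$. The last requirement is independent of the others, and its probability tends to one uniformly, by Lemma \ref{Lfix}(b) in Case I and Lemma \ref{Lfix}(a) in Case II. By regular variation, $P\{c_lx<X_j\le(c_l+\delta)x\}$ is at least a constant times $P\{X_j>x\}$, uniformly in $j$. Summing over the indices and using Lemma \ref{Lfix}(a), we obtain the lower bound $x^{-s(k-w\kappa_r/\alpha)-o(1)}$. Now (\ref{cand}) follows from (\ref{facts}).

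Put $x_i=e^{\sqrt i}$ and $m_i=\lceil x_i^{\kappa_r/\alpha}\rceil$. Give the rows independent labels, the label $(i,v)$, $i\ge1$, $v\in\{0,1\}$, having probability $1/(2i(i+1))$. Call a row an \emph{$(i,v)$-candidate} if it has label $(i,v)$ and $\Gamma_{\varepsilon_i}(x_i;a_v,b_v)$ holds in it. If $\varepsilon_i\to0$ slowly enough, then by (\ref{cand}) this has probability $p_{i,v}\ge x_i^{-\kappa_r-o(1)}$.

Being a candidate involves only $2m_i$ columns, besides i.i.d. variables. The strong mixing coefficient of a family of independent sequences is at most the sum of their coefficients \cite[Theorem 5.1]{Br}. So the indicators of $(i,v)$-candidates have covariance at most $\min(p_{i,v},2m_i\mu(h))$ at lag $h\ge1$. For any $\eta>0$, split the sum over $h$ at $x_i^\eta$. By (\ref{mix}) it is at most $2p_{i,v}x_i^\eta$ for large $i$. Thus the number of $(i,v)$-candidates in $L$ consecutive rows has variance at most $\Delta_iLp_{i,v}$, where $1\le\Delta_i=x_i^{o(1)}$. Put
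\[
L_i=\big\lceil2i\Delta_i/\min(p_{i,0},p_{i,1})\big\rceil\le x_i^{\kappa_r+o(1)}.
\]
By Chebyshev's inequality, with probability at least $1-4/i$, a given set of $L_i$ consecutive rows contains at least $i$ candidates of each of the kinds $(i,0)$ and $(i,1)$.

\medskip\noindent\emph{Step 4: the target tail.}
We choose an eventually decreasing function $H$, regularly varying with index $-\kappa^*$, such that
\begin{equation}\label{H}
H(x_i)\le i^{-2}\min\big(1/L_i,\ G(m_i,2m_i]\big)\qquad\text{for large }i.
\end{equation}
In Case I we also require $f=o(H)$. In Case II we require $f^*=o(H)$ and $H(x)=o(P\{Z(N)>x\})$.

To see that $H$ exists, put $(\kappa_-,\kappa_+)=(\kappa_r,\min(\bar\kappa,\gamma))$ in Case I, and $(\kappa_-,\kappa_+)=(\max(\kappa_1,\alpha'),\bar\kappa)$ in Case II. Then $\kappa_-\le\kappa^*\le\kappa_+$, and $\kappa_-<\kappa_+$ because (\ref{exc}) is excluded. We have $G(m_i,2m_i]=x_i^{-\kappa_r+o(1)}$. In view of (\ref{back}), all requirements hold if, for large $x$,
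\[
x^{-\kappa_+}e^{g(\log x)}\le H(x)\le x^{-\kappa_-}e^{-g(\log x)}
\]
with a suitable function $g(t)=o(t)$. Passing to a majorant, we may take $g$ positive, nondecreasing and concave. Its slope then tends to zero, so $e^{\pm g(\log x)}$ is slowly varying and both bounds eventually decrease. Let $H$ be the lower bound if $\kappa^*=\kappa_+$, the upper bound if $\kappa^*=\kappa_-$, and $x^{-\kappa^*}$ otherwise.

Put $h_i=H(x_i)-H(x_{i+1})$. Since $x_{i+1}/x_i\to1$,
\begin{equation}\label{tele}
\sum_{i:\,x_i>x}h_i\sim H(x).
\end{equation}

\medskip\noindent\emph{Step 5: the in-degrees.}
Fix $i_0\ge3$ so large that for $i\ge i_0$ the preceding estimates hold, $h_i\ge0$ and $K_i\le i$. For each $t\in\mathbb Z$ and $i\ge i_0$, independently of everything else, place a \emph{request of scale $i$} at time $t$ with probability $\lambda_i=h_i/(K_i+1)$. A request is \emph{granted} if there is no other request of scale $i$ within distance $L_i$, and the rows $t+1,\dots,t+L_i$ contain at least $i$ candidates of each of the kinds $(i,0)$ and $(i,1)$. A granted request \emph{selects} the first $(i,0)$-candidate and the first $K_i$ of the $(i,1)$-candidates among these rows.

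By (\ref{H}), a request is granted with conditional probability
\[
\pi_i\ge1-2L_ih_i-4/i\to1 .
\]
No row is selected twice. By stationarity, a given row is therefore selected as an $(i,0)$-candidate with probability $\lambda_i\pi_i$, and as an $(i,1)$-candidate with probability $K_i\lambda_i\pi_i$.

In a row selected at scale $i$, draw $N_t$ independently from $G$ conditioned on $(m_i,2m_i]$. In a row that is neither selected nor good, put $N_t=0$. This assignment and the array are shift-equivariant functions of countably many independent mixing sequences, so they are jointly stationary and ergodic. We have $\nu\{0\}\le G\{0\}/2$, and by (\ref{H}),
\[
\nu\{l\}\le G\{l\}\sum_{i\ge i_0:\ 2m_i\ge l}i^{-2},\qquad l\ge1 .
\]
The last sum is at most $1/2$ and tends to zero as $l\to\infty$. By Lemma \ref{Lfill}(b), the assignment extends to an admissible sequence with extremal index $\theta$. All unassigned rows are good, so
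\begin{equation}\label{unsel}
P\{\text{not selected},\ S^*>x\}\le2f^*(x),\qquad P\{\text{not selected},\ S>x\}\le2f(x).
\end{equation}

\medskip\noindent\emph{Step 6: computation of the indices.}
Suppose first that $\theta^*>0$. In a row selected as an $(i,v)$-candidate, $|S^*-a_vx_i|\le\varepsilon_ix_i$. By (\ref{tele}) and (\ref{unsel}),
\begin{equation}\label{tail}
P\{S^*>x\}\sim\frac{a_0^{\kappa^*}+Ka_1^{\kappa^*}}{K+1}\,H(x).
\end{equation}
Let $nH(u_n)\to\tau$. For a small constant $\eta>0$, a selected row can exceed $u_n$ only if its scale satisfies $x_i>\eta u_n$. In the following list only such scales are considered. Each listed event has probability tending to zero.
\begin{enumerate}
\item An unselected row in $[1,n]$ has $S_t^*>u_n$. The probability is at most $2nf^*(u_n)$.
\item For some $i$, a request of scale $i$ is placed in $(-L_i,0]\cup(n-L_i,n]$. The probability is at most $\sum2L_ih_i\le2\sum i^{-2}$.
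\item A request placed in $[1,n]$ is not granted. The probability is at most $n\sum h_i(1-\pi_i)$.
\end{enumerate}
Outside these events, the rows in $[1,n]$ selected at these scales are exactly those selected by the requests placed in $[1,n]$. Each such request selects an $(i,0)$-candidate, and $a_1\le a_0$. Fix $\varepsilon>0$ and let $n$ be large. Then $\max_{1\le t\le n}S_t^*>u_n$ holds if some request in $[1,n]$ has $a_0x_i>(1+\varepsilon)u_n$, and only if some request there has $a_0x_i>(1-\varepsilon)u_n$. The requests are independent. Using (\ref{tele}) and letting $\varepsilon\to0$, we get
\begin{equation}\label{maxlim}
P\{\max_{1\le t\le n}S_t^*\le u_n\}\to\exp\big(-\tau a_0^{\kappa^*}/(K+1)\big).
\end{equation}
By (\ref{shape}), (\ref{tail}) and (\ref{maxlim}), the extremal index is $\theta^*$.

If $\theta^*=0$, the same argument gives $P\{S^*>x\}\sim H(x)$. Now $n\sum_{x_i>\eta u_n}\lambda_i\to0$, since $K_i\to\infty$. So the limit in (\ref{maxlim}) is one, and the extremal index is zero.

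In Case I the computation applies equally to $S$, with $b_v$ and $f$ in place of $a_v$ and $f^*$. It gives regular variation with index $\kappa^*$ and extremal index $\theta$. In Case II, Step 4 gives $P\{S^*>x\}=o(P\{Z(N)>x\})$. By Theorem \ref{Tnec}(iii), $S$ is regularly varying with index $\alpha'$ and has the extremal index of $\{N_n\}$, which is $\theta$.

\medskip\noindent\emph{Step 7: Case III.}
Here $\kappa_r<\kappa^*=\bar\kappa=\gamma$ for every $r$. Step 2 is unchanged. As in Step 4, choose $H$ with index $-\kappa^*$ and $f=o(H)$. Odd scales will govern the maximum and even scales the sum. At all scales, candidates are defined as in Case I.

At odd scales use $r=1$ and the parameters of Step 1 for the pair $(\theta^*,\theta^*)$. Then (\ref{H}) holds because $\kappa_1<\kappa^*$. At even scales use the parameters $K_i,b_v$ for the pair $(\theta,\theta)$, but take $r=r_i$ and $a_v=b_v/r_i$. For each fixed $r$, Step 3 applies. For all large $i$ it gives $\varepsilon_i\le1/r$, and (\ref{H}) holds even with $H(x)\log x$ in place of $H(x)$. We let $r_i\to\infty$ so slowly that these properties and the final probability bound of Step 3 persist.

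A row selected at an even scale then has $S=(b_v+o(1))x_i$ and $S^*=o(x_i)$. So there is $\omega(x)\to\infty$ such that $S^*>x$ in such a row implies $x_i>x\omega(x)$. Choose a concave function $g_1$ increasing to infinity with $g_1(\log x)\le\min(\log x,\omega(x)^{\kappa^*/4})$ for large $x$. Put $H_1(x)=g_1(\log x)H(x)$ and
\[
h_i=H(x_i)-H(x_{i+2})\quad(i\text{ odd}),\qquad h_i=H_1(x_i)-H_1(x_{i+2})\quad(i\text{ even}).
\]
Define the in-degrees as in Step 5. By Potter's bound, the even scales contribute at most
\[
H_1(x\omega(x))\le2H_1(x)\omega(x)^{-\kappa^*/2}=o(H(x))
\]
to $P\{S^*>x\}$. The odd scales and the unselected rows contribute $O(H(x))=o(H_1(x))$ to $P\{S>x\}$. Step 6, applied to the odd scales for $S^*$ and to the even scales for $S$, completes the proof.
\end{proof}

Formula (\ref{gold}) with infinitely many terms requires $\sum z_j^k<\infty$. When $dk>1$, $n_0\ge1$ and $k\le\beta$, the interval (\ref{range}) reduces to the point $k=\kappa_1$, so we are in the excluded case (\ref{exc}). Here the extremal indices of the columns do matter.

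\begin{theorem}\label{Tsum}
Let $dk>1$, $n_0\ge1$ and $P\{Q>x\}/\bar F(x)\to c_Q\in[0,\infty)$. Let column $j$ have extremal index $\theta_j\in[0,1]$, and put
\[
A_l=c_Q+\sum_{j\le l}\theta_jz_j^k,\qquad B_l=\sum_{j\le l}(1-\theta_j)z_j^k,\qquad 1\le l\le\infty .
\]
For every admissible sequence, $\kappa^*=k$, and $S\simeq S^*$ if $k<\alpha'$. If $\theta^*$ exists, then
\begin{equation}\label{interval}
\frac{A_{n_0}}{A_{n_0}+B_\infty}\le\theta^*\le\frac{A_\infty}{A_\infty+B_{n_0}} .
\end{equation}
Conversely, there are columns with the given $F$ and $\theta_j$ for which every point of (\ref{interval}) is attained by an admissible sequence with regularly varying $S^*$. If $k>\alpha'$, any $\theta\in[0,1]$ can be attained at the same time.
\end{theorem}
\begin{proof}
Choose $q<k$ with $\sum z_j^q<\infty$. By Potter's bound, $P\{X_j>x\}\le Cz_j^q\bar F(x)$ for all $j$ and large $x$. This justifies all passages to infinitely many columns below. As in Theorem \ref{TG}, independence gives, for $1\le l\le\infty$ and $n\bar F(u_n)\to\tau$,
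\[
P\{S^*(l)>x\}\sim(A_l+B_l)\bar F(x),\qquad P\{\max_{1\le t\le n}S_t^*(l)\le u_n\}\to e^{-A_l\tau}.
\]
Since $S^*(n_0)\le S^*\le S^*(\infty)$, we get $\kappa^*=k$. Lemma \ref{Lcomp} gives $B_{n_0}\theta^*\le A_\infty(1-\theta^*)$ and $A_{n_0}(1-\theta^*)\le B_\infty\theta^*$, which is (\ref{interval}). If $k<\alpha'$, then (\ref{key}) holds with $r=1$, because $\kappa_2=2k$. A union bound over the terms shows that
\[
\limsup_{x\to\infty}P\{x/r'<S^*\le x\}/\bar F(x)\le\big((r')^k-1\big)(A_\infty+B_\infty).
\]
Letting $r'\downarrow1$ gives $S\simeq S^*$.

For the converse we combine components with extremal indices one and zero; a similar device appears in \cite{AFF}. Let $Y_t^{(j)}=U_t^{(j)}$ if $\xi_t^{(j)}=1$, and $Y_t^{(j)}=W_t^{(j)}$ otherwise. Here the $\xi_t^{(j)}$ are independent Bernoulli r.v.s with means $\theta_j$, and the $U_t^{(j)}$ are i.i.d. with law $F$. Each $\{W_t^{(j)}\}_t$ is a chain from Lemma \ref{Lfill}(a) with marginal $F$ and extremal index zero. All these ingredients are independent. At levels with $n\bar F(u_n)\to\tau$, the chain has no exceedance in $[1,n]$ with probability tending to one. Hence column $j$ has extremal index $\theta_j$.

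Fix $s_0,s_1\in[0,1]$ and independent uniform r.v.s $\zeta_t$. Call entry $j$ of row $t$ \emph{marked} if $j\le n_0$, or if $\zeta_t\le s_v$ with $v=\xi_t^{(j)}$. For $j>n_0$ choose strictly increasing atoms $l_j\ge j$ of $G$, and numbers $y_j>0$ with
\[
\bar F(y_j)\le2^{-j}\min(G\{n_0\},G\{l_j\}).
\]
Almost surely, a row has only finitely many $j>n_0$ with $Y^{(j)}>y_j$. If it has any, let $J$ be the first of them that maximizes $Y^{(j)}/y_j$. Assign $N=l_J$ if entry $J$ is marked, and $N=n_0$ otherwise. In the remaining rows put $J=0$, and define $N$ by Lemma \ref{Lfill}(b), whose conditions hold by the choice of $y_j$. The extremal index of $\{N_n\}$ can be chosen freely. By Theorem \ref{Tnec}(iii) it equals $\theta$ when $k>\alpha'$.

Let $T$ be the maximum of $Q$ and the marked $X_j$. On $\{J=j\}$, entry $j$ is marked exactly when $j\le N$. For fixed $j>n_0$ we have $P\{J=j\mid X_j>x\}\to1$, because the supremum of the other ratios is finite and independent of $X_j$. By dominated convergence,
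\[
P\big(\{S^*>x\}\triangle\{T>x\}\big)\le\sum_{j>n_0}P\{X_j>x,\ J\ne j\}=o(\bar F(x)).
\]
Put $A=A_{n_0}+s_1(A_\infty-A_{n_0})$ and $B=B_{n_0}+s_0(B_\infty-B_{n_0})$. Two terms of a row exceed $x$ with probability $O(\bar F(x)^2)$. So $P\{T>x\}\sim(A+B)\bar F(x)$ and $S^*\simeq T$.

The maxima of $Q_t$ and the marked entries with $\xi_t^{(j)}=1$ form an i.i.d. sequence with tail $(A+o(1))\bar F(x)$. The other marked entries are bounded by $\sup_jz_jW_t^{(j)}$, which stays below $u_n$ on $[1,n]$ with probability tending to one. Therefore $\theta^*=A/(A+B)$. This is continuous in $(s_0,s_1)$, and at $(1,0)$ and $(0,1)$ it equals the endpoints of (\ref{interval}).
\end{proof}

For $k<\beta$, the value asserted in \cite{M17} is $A_\infty/(A_\infty+B_\infty)$. It is one point of the interval (\ref{interval}).

\section{Application to Influence Indices of Complex Networks}\label{S5}
For PageRank and the Max-linear model, $z_j=c$. Then $w=1$, $\alpha'=\alpha$ and $\kappa_r=rk\alpha/(\alpha+r)$. The next statement says when the two measures of influence have the same extremes, whatever the dependence between in-degrees and ranks.

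\begin{corollary}
Let $z_j=c$ and $n_0\ge1$. If
\begin{equation}\label{thr}
\min(k,\beta)<\min\Big(\alpha,\frac{2k\alpha}{\alpha+2}\Big),
\end{equation}
then $S\simeq S^*$ for every admissible sequence with regularly varying $S^*$. If the opposite strict inequality holds and the array satisfies (\ref{mix}), then for some admissible sequence $S$ and $S^*$ are regularly varying and have different extremal indices.
\end{corollary}
\begin{proof}
Since $\kappa_\infty>\kappa_2$, condition (\ref{thr}) says that $\bar\kappa<\min(\alpha,\kappa_2)$. Then Theorem \ref{Tnec}(iv) applies with $r=1$.

Now let $\bar\kappa>\min(\alpha,\kappa_2)$. If $\beta>\kappa_1$, then $\bar\kappa>\kappa_1$, and we take $\kappa^*$ slightly below $\bar\kappa$. Either $\kappa^*\ge\gamma$ or $r\ge2$, so Theorem \ref{Tsuf} allows $\theta\ne\theta^*$. If $\beta\le\kappa_1$, then $\alpha<\beta$. Take $\{N_n\}$ independent of the array, with extremal index $1/2$. By (\ref{indep}), $S^*\simeq Q$, so $\theta^*=1$. By Theorem \ref{Tnec}(iii), $\theta=1/2$.
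\end{proof}

For $k\le\beta$, condition (\ref{thr}) reads $\alpha>\max(k,2)$. Thus it is not enough that the in-degree be lighter than the ranks. An in-degree with $\alpha<2$ can collect two highly ranked followers at one node often enough to separate the sum from the maximum.

For example, let $k=1$, $\alpha=1.8$, $\beta>1$ and $n_0\ge1$, and let the ranks be i.i.d. Then $\kappa_1=9/14$, $\kappa_2=18/19$ and $\kappa_3=9/8$. The common index of regular variation can be any number in $[9/14,1]$. Below $18/19$ the two extremal indices are equal, and their common value is arbitrary. At $\kappa^*=1$, the value $\theta^*=1/2$ is compatible with exactly the values $\theta\in[1/3,2/3]$.

In two regimes the dependence has no effect on the extremal index of PageRank. If $\beta<\min(\alpha,\kappa_1)$, the preference dominates and $\theta=\theta^*=1$ for every damping factor. If $\alpha<\min(\beta,\kappa_1)$, that is, $\beta>\alpha$ and $k>\alpha+1$, then PageRank inherits the extremal index of the in-degrees. Both claims follow from Theorem \ref{Tnec}; the first display in its proof supplies the tail condition needed in part (iii).

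We have not determined the attainable extremal indices in the boundary case (\ref{exc}), except where Theorem \ref{Tsum} does so. For given weights, the unresolved case occurs only on a Lebesgue-null set of triples $(k,\alpha,\beta)$. This set does include the natural case $\kappa^*=k=\alpha>1$ with $z_j=c$, $n_0\ge1$ and $\beta\ge k$. Finally, as in \cite{M17}, our results concern one step of the recursion with independent columns. They do not describe its fixed point on a given graph.

\end{document}
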